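# Optimal detection of weak dependence between sequences held by different studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much two studies must tell each other in order to detect weak latent dependence between their test statistics. An explicit functional of the joint distribution is shown to bound the power of every interactive protocol with a given number of bits. The bound holds for every sample size, has an absolute constant, and requires no distributional structure. For mixture distributions it is attained, up to a logarithmic factor, by a single list of features sent from one study to the other. A second bound, also attained, covers studies that publish summaries without seeing each other's. The detection boundaries for normal mixtures are derived. They show that publication can be polynomially more expensive than one message in either direction, and that genome-wide lists of top hits can be polynomially suboptimal summaries. For any fixed number of studies, two rounds are shown to suffice. Finally, under monotone likelihood ratios, a rank statistic attains both two-study boundaries without knowledge of any distribution.

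*Keywords:* Communication complexity; Dependency detection; Detection boundary; Higher criticism

## 1 Introduction

Paired sequences of test statistics are often held by different groups. Three situations from genomics illustrate how they are brought together. First, a study may send its top hits to a second study, which looks them up in its own data. Second, two studies may each publish a list, leaving a third party to examine the overlap. Finally, two consortia may correspond at length, choosing each request in light of earlier answers. It is natural to ask how much power each arrangement gives up, and whether something other than a list should be exchanged.

The setting is the model of Zhao, Cai & Li (2014). Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent, identically distributed pairs of latent indicators, with means $\pi_U,\pi_V\in(0,1)$ and covariance $\delta$. Given the indicators, the observations are independent and
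$$U_i\mid X_i=x\sim F_x,\qquad V_i\mid Y_i=y\sim G_y. \tag{1}$$
The hypotheses are $H_0:\delta=0$ and $H_A:\delta>0$. Let $F,G$ be the marginal distributions. One pair has law $P_0=F\otimes G$ under $H_0$, and under $H_A$ it has law $P_1$, where
$$L=\frac{dP_1}{dP_0}=1+\delta f(u)g(v),\qquad f=\frac{d(F_1-F_0)}{dF},\qquad g=\frac{d(G_1-G_0)}{dG}.$$

Zhao et al. studied detection when both sequences are available in full. To save computation, their Section 6.2 suggests using only the largest observations of each sequence. This shortcut raises the question studied here: *if only $m$ bits can pass between the studies, which dependence is detectable, and are the top hits the right thing to send?*

This paper makes three contributions. First, Sections 3 and 4 determine the limits of detection for correspondence and for publication, and show that lists attain them. Second, Section 5 shows that with any fixed number of studies, it is nearly optimal for one study to nominate features and for the others to look them up. Finally, Section 6 gives a distribution-free version of the two-study procedures. Section 7 discusses limitations, and the proofs follow it.

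## 2 Previous work

Detection boundaries for one sparse mixture are due to Ingster (1997) and Donoho & Jin (2004). Zhao et al. (2014) formulated the two-sequence problem and proposed a bivariate higher criticism statistic. None of their theorems is used below.

Testing independence with limited communication goes back to Ahlswede & Csiszár (1986), and with interaction to Xiang & Kim (2013). These works give error exponents for a fixed distribution. Andoni et al. (2019) considered worst cases over large alphabets. Recent work on data split by coordinate includes sparse covariance estimation (Tan & Han 2026), private regression (Auddy et al. 2026), and the Fisher information of one-bit summaries (Chen et al. 2026).

The closest results are those of Hadar et al. (2019) and Liu (2023). With unlimited samples, the former found the interactive cost of estimating a Gaussian or symmetric binary correlation. The latter treated biased binary pairs, where interaction saves a logarithmic factor. In both papers the converse requires evaluating a data processing constant for the particular source. In model (1) the informative tails contain few observations, so the sample size and the budget constrain detection jointly. Theorem 2 gives an explicit bound for this regime, for arbitrary joint distributions and separate budgets.

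Several ingredients are borrowed. Conditioning on the past of one sequence and the future of the other is a device of Kaspi (1985) and Braverman & Rao (2014). Combining Hellinger distance with the product structure of transcripts follows Bar-Yossef et al. (2004). Sending indices of extreme observations appears in Hadar & Shayevitz (2019) and Liu (2023). Restricting both studies to a common set of features is coordinated sampling (Broder 1997; Pagh et al. 2014). Lemma 4 is a bivariate relative of the thresholding inequality of Pensia et al. (2022). The main new tool is the decomposition of the score in Lemma 3.

## 3 Oracle protocol

### 3.1 Protocols

An *interactive protocol* with budgets $(m_U,m_V)$ is a sequence of bits, each computed by one study from its own data and the earlier bits. The earlier bits determine who speaks next. On every input the studies send at most $m_U$ and $m_V$ bits. The verdict $\varphi\in\{0,1\}$ is then computed by one study from its data and the transcript $\Pi$. A *one-way* protocol has one budget equal to zero.

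In a *simultaneous protocol*, each study publishes a message computed from its own data, and $\varphi$ depends only on the two messages. Shared and private randomness are allowed throughout.

The sum of the type I and II errors is $S(\varphi)=E_0\varphi+E_1(1-\varphi)$. It is assumed that $n\ge2$, and $C$ denotes an absolute constant that may change from line to line.

### 3.2 Lists

Put $h=(L^{1/2}-1)^2$. For functions $a(u)$ and $b(v)$ write $\bar a=\int a\,dF$ and $\bar b=\int b\,dG$. Define
$$\Psi(m_U,m_V)=\sup\Big\{\int h(u,v)\{a(u)\wedge b(v)\}\,dP_0:\ 0\le a,b\le n,\ \bar a\le m_U,\ \bar b\le m_V\Big\}. \tag{2}$$

To interpret (2), let the first study list feature $i$ when $i\le\lceil a(U_i)\rceil$, and the second when $i\le\lceil b(V_i)\rceil$. The expected lengths are about $\bar a$ and $\bar b$. The integral measures the Hellinger information carried by the features on both lists. In particular, $\Psi(n,n)=n\int h\,dP_0$ governs detection without constraints.

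**Theorem 1 (Detectable region).** *Suppose the distributions in (1) are known and $m_U,m_V\ge1$. There is a simultaneous protocol with budgets $(Cm_U\log n,\ Cm_V\log n)$ such that*
$$S(\varphi)\le e^{-\Psi/4}+2/\Psi+4/n,\qquad \Psi=\Psi(m_U,m_V).$$
*The same bound holds with $\Psi=\Psi(m_U,n)$ for a one-way protocol with budgets $(Cm_U\log n,\,0)$.*

## 4 Asymptotic theory

### 4.1 Optimality

The next two theorems do not need model (1). They hold for every $P_1\ll F\otimes G$ with marginals $F$ and $G$.

**Theorem 2 (Undetectable region, interaction).** *Every interactive protocol with budgets $(m_U,m_V)$ satisfies*
$$S(\varphi)\ge1-C\{\Psi(m_U,n)+\Psi(n,m_V)\}^{1/2}.$$

**Theorem 3 (Undetectable region, publication).** *Every simultaneous protocol with budgets $(m_U,m_V)$ satisfies*
$$S(\varphi)\ge1-C\,\Psi(m_U,m_V)^{1/2}.$$

Multiplying $n,m_U,m_V$ by a common factor multiplies $\Psi$ by that factor. Suppose then that some interactive protocol has $S\le1/2$ in model (1). By Theorems 1 and 2, a single list achieves any fixed error level, with a constant factor more features and a factor $O(\log n)$ more bits. The mixture structure matters for this conclusion, since for general sources additional rounds can give very large savings (Bafna et al. 2019).

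As a special case, let $U_i,V_i$ be binary with means $p\le q\le1/2$ and covariance $\Delta>0$. Then
$$\Psi(m,n)+\Psi(n,m)\asymp\min(n,m/p)\,\min\{\Delta,\Delta^2/(pq)\}.$$
Theorem 2 thus contains, up to constants, the gap-Hamming bound (Chakrabarti & Regev 2012; Hadar et al. 2019), its biased version (Liu 2023), and the linear bound for disjointness of small sets (Razborov 1992).

### 4.2 Normal mixtures

Let $F_0=G_0=N(0,1)$, $F_1=N\{(2r_U\log n)^{1/2},1\}$ and $G_1=N\{(2r_V\log n)^{1/2},1\}$, with $r_U,r_V>0$. Calibrate
$$\pi_U=n^{-\beta_U},\quad \pi_V=n^{-\beta_V},\quad \delta=n^{-\beta+o(1)},\quad m_U=n^{\gamma_U+o(1)},\quad m_V=n^{\gamma_V+o(1)},$$
where $0<\beta_U,\beta_V\le\beta<1$ and $0<\gamma_U,\gamma_V\le1$. For $x\ge0$ let
$$\ell_U(x)=(r_U+2xr_U^{1/2})\wedge\beta_U,\qquad \alpha_U(x)=x^2+\ell_U(x),$$
and define $\ell_V,\alpha_V$ likewise. Finally put
$$\kappa(x,y)=\beta+x^2+y^2+\{\beta-\ell_U(x)-\ell_V(y)\}_+,$$
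$$\omega(\gamma_U,\gamma_V)=\max_{x,y\ge0}\big[\min\{1,\ \gamma_U+\alpha_U(x),\ \gamma_V+\alpha_V(y)\}-\kappa(x,y)\big].$$

**Theorem 4 (Detection boundaries).** *In each row below, some protocol has $S\to0$ if the exponent is positive. If it is negative, every protocol has $S\to1$.*

| Protocols | Exponent |
|---|---|
| Simultaneous | $\omega(\gamma_U,\gamma_V)$ |
| One-way, from the first study | $\omega(\gamma_U,1)$ |
| One-way, from the second study | $\omega(1,\gamma_V)$ |
| Interactive | $\omega(\gamma_U,1)\vee\omega(1,\gamma_V)$ |

### 4.3 Implications

Suppose first that the studies share all their signals. Let $X_i=Y_i$, $\beta_U=\beta_V=\beta$ and $r_U=r_V=r$. Put $x_0=(\beta-r)/(2r^{1/2})$, and assume $\beta/3\le r<\beta$ and $\beta+2x_0^2<1$. Three different costs appear.

*One message of $n^\gamma$ bits suffices for every $\gamma>0$, in either direction.* This holds because $\kappa(x_0,0)=\alpha_U(x_0)<1$.

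*Publication with equal budgets has threshold $\gamma=x_0^2$.* Sufficiency follows by taking $x=y=x_0$. For necessity, let $c(x)=\beta+x^2-\ell_U(x)$. Since $x_0\le r^{1/2}$, the minimum of $c$ is $c(x_0)=x_0^2$. The average of $\kappa-\alpha_U$ and $\kappa-\alpha_V$ is at least $\{c(x)+c(y)\}/2$, so $\omega(\gamma,\gamma)\le\gamma-x_0^2$.

*The ordered identities of each study's top $m=\lfloor n^\gamma\rfloor$ features are useless when $0<\gamma<(1-\beta)/2$.* With probability tending to one, each list lies in the upper tail of mass $2m/n$. Since $L\le1+n^\beta$ for large $n$, the expected number of features in both tails is $O(m^2n^{\beta-1})=o(1)$. So under both hypotheses the lists are disjoint with probability tending to one. Given disjointness, they are uniformly distributed, by exchangeability.

By assumption $x_0^2<(1-\beta)/2$. For instance, $\beta=0.6$ and $r=0.25$ give the three exponents $0$, $0.1225$ and $0.2$. The truncated statistic of Zhao et al. is a function of the two top lists, so it is polynomially suboptimal as a way of summarizing the studies. Section 6 repairs this by also listing the top hits within smaller, common sets of features.

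Next suppose that the second study has strong signals, $r_V\ge\beta_V$, and that $\theta=\beta-\beta_V\le\beta_U$. Then $\kappa-\alpha_V=\theta+x^2+(\theta-r_U-2xr_U^{1/2})_+$, whose minimum is
$$\gamma^*=\begin{cases}2(\theta-r_U), & r_U\le\theta/3,\\ (\theta+r_U)^2/(4r_U), & \theta/3<r_U\le\theta,\\ \theta, & r_U>\theta.\end{cases}$$
A message from the second study succeeds if $\gamma^*<\gamma_V\wedge(1-\beta_V)$, and fails if the inequality is reversed. This is the price in bits of using a companion study to expose weak signals in the $U_i$.

## 5 More than two sequences

Now let $d$ studies each hold one coordinate of $U_i=(U_i^1,\dots,U_i^d)$. The null law is $P_0=F^1\otimes\cdots\otimes F^d$, and the alternative $P_1=LP_0$ has the same one-dimensional marginals. Every bit is seen by all studies. At most $m\ge1$ bits are sent in total, including the verdict. With $h=(L^{1/2}-1)^2$, define
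$$\Psi_d(m)=\max_k\ \sup\Big\{\int h(u)\,a(u_k)\,dP_0:\ 0\le a\le n,\ \int a\,dF^k\le m\Big\}.$$

**Theorem 5.** *Every protocol satisfies $S(\varphi)\ge1-C_d(\log n)\Psi_d(m)^{1/2}$, where $C_d$ depends only on $d$. The factor $\log n$ can be omitted if $L\ge1/2$.*

*Conversely, suppose the coordinates are known two-component mixtures as in (1), with any known joint law of the $d$ indicators. Then $S(\varphi)\le e^{-\Psi_d(m)/4}+1/\Psi_d(m)+2d/n$ is attained with $Cdm\log n$ bits. One study nominates features, and all studies report their values at those features.*

## 6 Data-adaptive test statistic

Return to two studies. A *panel* is a set $\{1,\dots,N\}$ with $N=\lceil n2^{-j}\rceil$ for some integer $j\ge0$. For each panel, the first study publishes the ordered identities of its $m_U\wedge\lfloor N/2\rfloor$ largest observations, and of as many smallest ones. The second does the same with $m_V$. This takes $O(m_U\log^2n)$ and $O(m_V\log^2n)$ bits.

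Choose a panel and one list from each study for that panel. Let $O$ be the number of features common to the first $k$ entries of one list and the first $l$ entries of the other, and let $\mu=kl/N$. Maximizing over all these choices gives
$$\widehat{\mathcal T}_n=\max\ \min\{(O-\mu)^2/\mu,\ |O-\mu|\}.$$
This scans the $2\times2$ tables of Zhao et al. within each panel, with a correction for small expected counts. The test is
$$\text{reject }H_0\text{ when }\widehat{\mathcal T}_n>8\log n. \tag{3}$$

**Assumption 1.** *$F$ and $G$ are continuous, and $f$ and $g$ are nondecreasing.*

The second condition says that each non-null component has a monotone likelihood ratio with respect to its null.

**Theorem 6.** *For continuous marginals, test (3) has type I error $O(1/n)$. Under Assumption 1, its power tends to one whenever $\Psi(m_U,m_V)/(\log n)^3\to\infty$. If $m_V=n$, this remains true when only the panel $N=n$ is used.*

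In the last case the second study can compute the verdict itself. The protocol is then one message, containing the top and bottom $m_U$ hits of the first study. Test (3) attains all the boundaries of Theorem 4. If the better direction is unknown, each study sends its lists and one further bit combines the verdicts.

## 7 Discussion

The bounds leave logarithmic gaps. Some gap between one-way and interactive protocols is unavoidable, by the binary example of Liu (2023). It is not claimed that the factor $(\log n)^3$ in Theorem 6 is optimal. For more than two studies, only an oracle protocol is given. All results assume independence across features, and linkage disequilibrium may change which summaries are best.

## 8 Lemmas

Write $H^2(Q,Q')=\int(dQ^{1/2}-dQ'^{1/2})^2$, which is at most the Kullback–Leibler divergence. Let $\rho(x)=|x|\wedge x^2$. Then $\rho(cx)\le c^2\rho(x)$ for $c\ge1$, and
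$$\rho(x)/6\le\{(1+x)^{1/2}-1\}^2\le\rho(x),\qquad x\ge-1. \tag{4}$$
With two studies, $L$ integrates to one in each variable. Hence
$$\int h\,dF\le2,\qquad \int(L^{1/2}+1)^2\,dF\le4, \tag{5}$$
and the same holds with $G$ in place of $F$.

**Lemma 1.** *Let $\xi,\eta\ge0$ be random variables with $E\xi=E\eta=E\xi\eta=1$. Put $s=E\rho(\xi-1)+E\rho(\eta-1)$. Then*
$$E\{\eta\rho(\xi-1)\}\le3s,\qquad E\Big[\xi\eta\Big\{1-\frac1{(\xi\vee1)(\eta\vee1)}\Big\}^2\Big]\le8s,\qquad E\rho(\xi\eta-1)\le27s.$$

*Proof.* Let $x=\xi-1$ and $y=\eta-1$, so that $Exy=0$. If $xy<0$, one factor lies in $[-1,0)$, and then $|xy|\le\rho(x)+\rho(y)$. Hence $E|xy|=2E(xy)_-\le2s$.

The first bound follows from $\eta\rho(x)\le\rho(x)+|xy|$. For the second, write the expression in braces as
$$\{1-(\xi\vee1)^{-1}\}+(\xi\vee1)^{-1}\{1-(\eta\vee1)^{-1}\}.$$
The integrand is then at most $2\eta\rho(x)+2\rho(y)$. The third follows from $\rho(x+y+xy)\le9\{\rho(x)+\rho(y)+|xy|\}$. ∎

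In the lower bounds it suffices to bound $|E_1\varphi-E_0\varphi|$ for deterministic protocols on finite alphabets. To see this, fix the random seeds. The protocol then consists of finitely many indicator functions, each depending on one study's data. Approximate these in probability by functions of finitely quantized observations. The approximation holds under both hypotheses, because the marginals agree. By Jensen's inequality, quantization does not increase $\Psi$ or $\Psi_d$. Letters of marginal probability zero are discarded.

Fix such a two-study protocol and $t\in(0,1)$. Let the pairs have law $P_t=L_tP_0$, where $L_t=1-t+tL$. Put
$$W_i=(\Pi,U_{<i},V_{>i}),$$
and let $K^i_{uv}$ be the law of $W_i$ given $(U_i,V_i)=(u,v)$.

The inputs producing a transcript $\tau$ form a product set $A_\tau\times B_\tau$. For $w=(\tau,u_{<i},v_{>i})$, the probability $K^i_{uv}(w)$ therefore equals $P_t(u_{<i},v_{>i})$ times
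$$P_t\{(u_{<i},u,U_{>i})\in A_\tau\mid v_{>i}\}\ P_t\{(V_{<i},v,v_{>i})\in B_\tau\mid u_{<i}\}. \tag{6}$$
Normalizing the two factors gives
$$K^i_{uv}(w)=Q_i(w)\,\xi_w(u)\,\eta_w(v),\qquad \int\xi_w\,dF=\int\eta_w\,dG=1,$$
where $Q_i=\int K^i_{uv}\,dP_0$ and values with $Q_i(w)=0$ are omitted.

Let $\mathbb E$ denote expectation over $w\sim Q_i$. Since $K^i_{uv}$ is a probability distribution, $\mathbb E\,\xi(u)\eta(v)=1$ for all $u,v$. Integration gives $\mathbb E\,\xi(u)=\mathbb E\,\eta(v)=1$, so Lemma 1 applies. Define
$$a_i(u)=\mathbb E\rho\{\xi(u)-1\},\quad b_i(v)=\mathbb E\rho\{\eta(v)-1\},\quad a=\sum_ia_i,\quad b=\sum_ib_i.$$
The *profiles* $a$ and $b$ take values in $[0,2n]$. They will play the part of the list rules in (2).

**Lemma 2.** *Let $e_i(u,u',v)=H^2(K^i_{uv},K^i_{u'v})$, and let $\iiint$ denote integration against $F\otimes F\otimes G$. Then*
$$e_i\le C\{a_i(u)+a_i(u')+b_i(v)\},\qquad \iiint e_i\ge\bar a_i/6,\qquad \sum_i\iiint e_i\,L_t(u,v)L_t(u',v)\le2m_U.$$
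*The analogous statements hold with the studies interchanged.*

*Proof.* By definition, $e_i=\mathbb E[\{\xi(u)^{1/2}-\xi(u')^{1/2}\}^2\eta(v)]$. The first bound follows from (4) and Lemma 1. Next, since $\int\xi^{1/2}dF\le1$,
$$\iiint e_i=2\,\mathbb E\Big\{1-\Big(\int\xi^{1/2}dF\Big)^2\Big\}\ge\mathbb E\int(\xi^{1/2}-1)^2dF\ge\bar a_i/6.$$

For the last bound, $I(U_i;W_i\mid V_i)$ is the average divergence of $K^i_{uv}$ from its conditional mean given $v$. Bound each divergence below by $H^2$, and use $E\|Z-z\|^2\ge E\|Z-Z'\|^2/2$ for independent copies $Z,Z'$ and fixed $z$. This shows that the $i$th integral is at most $2I(U_i;W_i\mid V_i)$. By independence of the pairs and the chain rule,
$$\sum_iI(U_i;W_i\mid V_i)\le\sum_iI(U_i;\Pi\mid U_{<i},V_{\le n})=I(U_{\le n};\Pi\mid V_{\le n})\le m_U,$$
because at most $2^{m_U}$ transcripts are possible given $V_{\le n}$. Reversing the order of the features interchanges the roles of the studies. ∎

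**Lemma 3.** *Suppose $\int\zeta(u,v)\,dF(u)=0$ for all $v$ and $\int\zeta(u,v)\,dG(v)=0$ for all $u$. Let $s_i=(\zeta/L_t)(U_i,V_i)$. Then*
$$\Big\{E_t\Big(\varphi\sum_is_i\Big)\Big\}^2\le\frac{C}{t(1-t)}\int h_\zeta\,(a+b)\,dP_0,\qquad h_\zeta=\frac{\zeta^2}{(L^{1/2}+1)^2}.$$

*Proof.* The idea is to subtract from $s_i$ a term that neither study can predict. For each $w$, let $M_w=\xi_wF\otimes\eta_wG$ and define
$$z=\frac{\zeta}{(\xi_w\vee1)(\eta_w\vee1)},\quad z_1(u)=\int z\eta_w\,dG,\quad z_2(v)=\int z\xi_w\,dF,\quad z_0=\int z\,dM_w.$$
Let $R_i$ be $(z-z_1-z_2+z_0)/L_t$, evaluated at $(W_i,U_i,V_i)$.

Given $(\Pi,U_{\le n},V_{>i})$, the law of $V_i$ is proportional to $L_t(U_i,v)G(dv)$ times the second factor in (6). That factor is proportional to $\eta_{W_i}(v)$. This and the symmetric statement give
$$E_t(R_i\mid\Pi,U_{\le n},V_{>i})=0,\qquad E_t(R_i\mid\Pi,V_{\le n},U_{<i})=0. \tag{7}$$
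In particular $E_t(\varphi R_i)=0$.

For $i<j$, the first identity makes $R_i$ orthogonal to $s_j$ and $R_j$. The second makes $R_j$ orthogonal to $s_i$. The $s_i$ are independent and centered. Thus the differences $s_i-R_i$ are orthogonal, and by the Cauchy–Schwarz inequality,
$$\Big\{E_t\Big(\varphi\sum_is_i\Big)\Big\}^2\le\sum_iE_t(s_i-R_i)^2.$$

The joint law of $(W_i,U_i,V_i)$ is $Q_i(w)L_t\,dM_w$, and $L_t\ge1-t$. Since $M_w$ is a product measure, $\int(z_1+z_2-z_0)^2dM_w\le\int(z_1^2+z_2^2)\,dM_w$. Therefore
$$E_t(s_i-R_i)^2\le2\,\mathbb E\int\frac{(\zeta-z)^2}{L_t}\,dM_w+\frac2{1-t}\,\mathbb E\int(z_1^2+z_2^2)\,dM_w. \tag{8}$$
The Cauchy–Schwarz inequality gives $(L^{1/2}+1)^2\le L_t/\{t(1-t)\}$. By the second bound in Lemma 1, the first term of (8) is at most $16\{t(1-t)\}^{-1}\int h_\zeta(a_i+b_i)\,dP_0$.

For the second term, the centering of $\zeta$ gives
$$z_1=(\xi_w\vee1)^{-1}\int\zeta\,\{(\eta_w\wedge1)-1\}\,dG.$$
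By the Cauchy–Schwarz inequality and (5), $\xi_wz_1^2\le4\int h_\zeta\,\rho(\eta_w-1)\,dG$. Hence $\mathbb E\int z_1^2\,dM_w\le4\int h_\zeta b_i\,dP_0$. The term $z_2$ is symmetric. Summing over $i$ completes the proof. ∎

The lemma will be used through the identity
$$E_1\varphi-E_0\varphi=\int_0^1E_t\Big\{\varphi\sum_i\frac{L-1}{L_t}(U_i,V_i)\Big\}\,dt, \tag{9}$$
together with $\int_0^1\{t(1-t)\}^{-1/2}dt<\infty$.

For the last lemma, let $\mathcal A_p$ be the upper or the lower tail of $F$-mass $p$, and put $\Lambda_U(p)=|\int_{\mathcal A_p}f\,dF|$. Under Assumption 1 and for either choice of tail, $\Lambda_U$ is concave and vanishes at $0$ and $1$. Consequently,
$$\Lambda_U(p)/p\ \text{ is nonincreasing},\qquad \Lambda_U(p)/(1-p)\ \text{ is nondecreasing}. \tag{10}$$
Define $\mathcal B_q$ and $\Lambda_V$ similarly, and set
$$\Delta=\delta\Lambda_U(p)\Lambda_V(q),\qquad \psi=\Delta\wedge\frac{\Delta^2}{pq},\qquad N^*=n\wedge\frac{m_U}p\wedge\frac{m_V}q.$$
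Let $\Gamma$ be the supremum of $N^*\psi$ over $0<p,q\le1/2$ and the four choices of tails.

**Lemma 4.** *Under Assumption 1, $\Gamma/6\le\Psi(m_U,m_V)\le C(\log n)^2\,\Gamma+8/n$.*

*Proof.* For the lower bound, take $a=N^*1_{\mathcal A_p}$ and $b=N^*1_{\mathcal B_q}$ in (2), and apply Jensen's inequality and (4).

For the upper bound, divide each half of $F$ into shells $\mathcal A_p\setminus\mathcal A_{p/2}$, with $p=2^{-j}\in[n^{-2},1/2]$. Do the same for $G$. By (5), the four omitted tails contribute at most $8/n$.

For almost every $x\in(p/2,p]$, (10) gives $|\Lambda_U'(x)|\le\Lambda_U(x)/x\le4\Lambda_U(p)/p$. This bounds $|f|$ on the shell. On a product of shells, therefore, $h\le256\,\psi/(pq)$. The integral of $a\wedge b$ over that product is at most $pqN^*$. There are $O(\log^2n)$ such products. ∎

## 9 Proof of Theorem 1

Partition the sample space by the value of $\lfloor n^2z\rfloor$, where $z=dF_1/d(F_0+F_1)$. Using shared randomness, replace each $U_i$ by a draw from $F_0+F_1$ conditioned on the cell of $U_i$. The replacement can be transmitted exactly by naming the cell, which takes $O(\log n)$ bits. Under either $F_0$ or $F_1$, it changes the law by at most $n^{-2}$ in total variation. Treat $V_i$ in the same way. At a cost of $4/n$ in $S$, observations may thus be regarded as transmitted exactly.

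Choose $a,b$ attaining at least $\Psi/2$ in (2). Publish $(i,U_i)$ when $i\le\lceil a(U_i)\rceil$, and similarly for $V_i$. The published records are independent across $i$, and their squared Hellinger distances sum to at least
$$\sum_i\int h\,1\{i\le\lceil a\rceil\wedge\lceil b\rceil\}\,dP_0\ge\Psi/2.$$
The likelihood ratio test based on them has $S\le e^{-\Psi/4}$.

The length of the first list has mean and variance at most $2m_U$. It exceeds $4m_U$ with probability at most $1/(2m_U)$, which is at most $1/\Psi$ by (5). The second list is similar. Accept $H_0$ if either list overflows. For the one-way protocol take $b=n$ and let the second study decide. ∎

## 10 Proof of Theorem 2

Let $\Psi^*=\Psi(m_U,n)+\Psi(n,m_V)$. It may be assumed that $\Psi^*$ is below a small absolute constant, since otherwise the claim is trivial. Fix $t$, and put $T=\int h(a+b)\,dP_0$, where $a,b$ are the profiles. By (9) and Lemma 3 with $\zeta=L-1$, it suffices to prove $T\le C\Psi^*$.

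If $L\ge1/4$ then $L_t\ge1/4$, and otherwise $h\ge1/4$. Hence
$$1\le16L_t(u,v)L_t(u',v)+4h(u,v)+4h(u',v).$$
Multiply by $e_i$, integrate, and sum over $i$. The three parts of Lemma 2 give
$$\bar a\le C\Big(m_U+T+\bar a\int h\,dP_0\Big).$$

If $m_U\ge1$, then $\int h\,dP_0\le\Psi^*$. The last term can then be absorbed, leaving $\bar a\le Cm_U(1+T)$. If $m_U=0$, then $\xi\equiv1$ and $a=0$. In both cases $a/\{C(1+T)\}$ is admissible in (2), so
$$\int ha\,dP_0\le C(1+T)\Psi(m_U,n).$$
Adding the corresponding inequality for $b$ gives $T\le C(1+T)\Psi^*$. Since $T$ is finite and $\Psi^*$ is small, $T\le2C\Psi^*$. ∎

## 11 Proof of Theorem 3

If either budget is zero, the messages have the same law under both hypotheses. Assume then that $m_U,m_V\ge1$ and $\Psi=\Psi(m_U,m_V)\le1/32$.

Either study could compute the verdict after receiving the other's message. So Lemmas 2 and 3 apply to two one-way protocols with the same $\varphi$. Fix $t$. Let $a$ be the first study's profile when it alone speaks, and let $b$ be the second study's profile when it alone speaks. In each protocol the listener's profile is zero.

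First the means of the profiles are bounded. In the first protocol, let $Z(u)$ be the vector $[\{Q_i(w)\xi_w(u)\}^{1/2}]_{i,w}$ minus its mean under $F$. Put $Z'(v)=E_t\{Z(U_1)\mid V_1=v\}$. Both vectors have squared norm at most $2n$. Let $\sigma^2=\int\|Z\|^2dF$ and $\sigma'^2=\int\|Z'\|^2dG\le\sigma^2$. Lemma 2 says that
$$\bar a\le12\sigma^2,\qquad \sigma^2-\sigma'^2\le m_U.$$
If $\sigma^2\ge2$, then $\|Z\|^2/\sigma^2$ and $\|Z'\|^2/\sigma^2$ are admissible in (2). By the Cauchy–Schwarz inequality and (5),
$$\begin{aligned}\sigma'^2&=t\int(L-1)\langle Z,Z'\rangle\,dP_0\\&\le\Big\{\int h\,(\|Z\|^2\wedge\|Z'\|^2)\,dP_0\Big\}^{1/2}\Big\{\int(L^{1/2}+1)^2(\|Z\|^2+\|Z'\|^2)\,dP_0\Big\}^{1/2}\\&\le(8\Psi)^{1/2}\sigma^2\le\sigma^2/2.\end{aligned}$$
In every case, therefore, $\sigma^2\le2m_U$ and $\bar a\le24m_U$. Similarly $\bar b\le24m_V$.

Next the score is divided between the two protocols. Put $a^*=a+\bar a$, $b^*=b+\bar b$ and $\mathcal E=\{(u,v):a^*(u)\le b^*(v)\}$. Define
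$$\zeta_1=(L-1)1_{\mathcal E}-\nu_1(u)-\nu_2(v),$$
where $\nu_1=\int(L-1)1_{\mathcal E}\,dG$ and $\nu_2=\int(L-1)1_{\mathcal E}\,dF-\int\nu_1\,dF$. Then $\zeta_1$ is centered in each variable. By (5),
$$\nu_1^2\le4\int h1_{\mathcal E}\,dG,\qquad \int\nu_2^2\,dG\le4\int_{\mathcal E}h\,dP_0.$$
Since $h_{\zeta_1}\le3(h1_{\mathcal E}+\nu_1^2+\nu_2^2)$,
$$\int h_{\zeta_1}a\,dP_0\le15\int_{\mathcal E}h\,a^*\,dP_0\le15\int h\,(a^*\wedge b^*)\,dP_0\le C\Psi.$$
The last step holds because $a^*/48$ and $b^*/48$ are admissible.

The remainder $\zeta_2=L-1-\zeta_1$ is $(L-1)1_{\mathcal E^c}$ centered in each variable. By symmetry, $\int h_{\zeta_2}b\,dP_0\le C\Psi$. Apply Lemma 3 to $\zeta_1$ with the first protocol and to $\zeta_2$ with the second, and substitute the sum in (9). ∎

## 12 Proof of Theorem 4

By Theorems 1–3 and Lemma 4, it suffices to show that $\Gamma=n^{\omega(\gamma_U,\gamma_V)+o(1)}$. Logarithmic factors in the budgets do not affect this exponent.

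Consider the upper tail beyond $(r_U^{1/2}+x)(2\log n)^{1/2}$, where $x\ge0$. The normal tail estimate gives, uniformly for bounded $x$,
$$\Lambda_U=n^{-x^2+o(1)},\qquad p=n^{-\alpha_U(x)+o(1)}.$$
With the corresponding tail for $V$, it follows that $\psi=n^{-\kappa(x,y)+o(1)}$. So $N^*\psi$ has the exponent appearing in the definition of $\omega$. Large $x$ is negligible because $N^*\psi\le n\Lambda_U\le n^{1-x^2}$, and likewise for large $y$.

It remains to dismiss the other tails. Fix the tail for $V$ and write $N^*\psi=\Theta(p,\Lambda_U)$. The function $\Theta$ is nonincreasing in its first argument and nondecreasing in its second. Also, $\Theta(p,2p)$ is nondecreasing in $p$. Let $p_0$ be the mass of the upper tail with $x=0$.

Upper tails with $x<0$ give at most $\Theta(p_0,1)$. Lower tails have $\Lambda_U\le F_0(\mathcal A_p)\le2p$ for large $n$, so they give at most $\Theta(1/2,1)\le\Theta(p_0,1)$. Since $\Lambda_U(p_0)\to1/2$, the value $\Theta(p_0,1)$ is within a constant factor of the value at $x=0$. The same argument applies to $V$. ∎

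## 13 Proof of Theorem 5

The upper bound is proved as in Section 9. Choose $k$ and $a$ attaining at least $\Psi_d(m)/2$. Study $k$ nominates the features with $i\le\lceil a(U_i^k)\rceil$. The squared Hellinger distances of the resulting records sum to at least $\int h\,a(u_k)\,dP_0$.

For the lower bound, suppose first that $L\ge1/2$. Let $L^{(j)}$ be $L$ integrated over coordinates $j+1,\dots,d$. Then $L^{(1)}=1$ and $L^{(d)}=L$, so it suffices to compare $L^{(j-1)}P_0$ with $L^{(j)}P_0$.

This is a test of independence between coordinate $j$ and the vector $V$ of all other coordinates. Regard the other studies as a single party. By Lemma 3 and (9), it is enough to show, for each $t$, that
$$\int\{(L^{(j)})^{1/2}-(L^{(j-1)})^{1/2}\}^2(a+b)\,dP_0\le C_d\Psi_d(m). \tag{11}$$
The difficulty is that $b$ may depend on several coordinates.

The interpolated law dominates $P_0/2$, so each feature can be generated with a fair coin. On heads, draw $U_i$ from $P_0$ and set $D_i=*$. On tails, draw it from the residual law and set $D_i=U_i$. Let $W_i'=(W_i,D_{-i})$.

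Given $U_i$, $D_{-i}$, $U^j_{<i}$ and $V_{>i}$, all remaining entries are independent. Each transcript corresponds to a $d$-fold product set. Hence the law of $W_i'$ given $U_i=u$ has the form
$$Q_i'(w)\prod_k\xi_w^k(u_k),\qquad \int\xi^k_w\,dF^k=1.$$
Every subproduct of the $\xi^k(u_k)$ has mean one under $Q_i'$.

Put $c_{ki}(u_k)=E_{Q_i'}\rho\{\xi^k(u_k)-1\}$ and $c_k=\sum_ic_{ki}\le2n$. By (4) and repeated use of the third bound in Lemma 1, the displayed law is within $C_d\sum_kc_{ki}(u_k)$ of $Q_i'$ in $H^2$. Data processing and the triangle inequality give
$$H^2(K_u^i,K_{u'}^i)\le C_d\sum_k\{c_{ki}(u_k)+c_{ki}(u_k')\},$$
where $K^i_u$ is the law of $W_i$ given $U_i=u$. By (4), $a_i$ and $b_i$ are each at most six times the $H^2$ between a partial average of $K_u^i$ and the full average $Q_i$. Convexity of $H^2$ now yields
$$a+b\le C_d\sum_k\{c_k(u_k)+\bar c_k\},\qquad \bar c_k=\int c_k\,dF^k. \tag{12}$$

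Let $\mathcal F_{ki}$ consist of $D_1,\dots,D_n$ and all sequences except the $k$th, together with $U^k_{<i}$ if $k=j$ and $U^k_{>i}$ otherwise. Given $D_i=*$, the entry $U_i^k$ is independent of $\mathcal F_{ki}$. Moreover, $W_i'$ is a function of $(\Pi,\mathcal F_{ki})$. Therefore
$$\bar c_{ki}\le6I(U_i^k;W_i'\mid D_i=*)\le12I(U_i^k;\Pi\mid\mathcal F_{ki}).$$
The chain rule gives $\bar c_k\le12m$. Thus $c_k/12$ and the constant $\bar c_k/12$ are both admissible for $\Psi_d(m)$.

By Jensen's inequality, $\int\{(L^{(l)})^{1/2}-1\}^2c_k\,dP_0$ is at most $\int hc_k\,dP_0$ if $k\le l$, and at most $\bar c_k\int h\,dP_0$ if $k>l$. The latter bound also holds with $\bar c_k$ in place of $c_k$. Taking $l=j-1,j$ and using (12) proves (11).

For general $L$, the law $P_{1/2}=(P_0+P_1)/2$ has density at least $1/2$, and its function $h$ is no larger. Let $t_j=1-2^{-j}$. Overwriting each feature with probability $t_j$ by a publicly generated draw from $P_1$ turns $(P_0,P_{1/2})$ into $(P_{t_j},P_{t_{j+1}})$. Hence
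$$|E_{t_{j+1}}\varphi-E_{t_j}\varphi|\le C_d\Psi_d(m)^{1/2}.$$
Sum over $0\le j<J=\lceil\log_2n\rceil$. The remaining difference satisfies $|E_1\varphi-E_{t_J}\varphi|\le n2^{-J}H(P_0,P_1)\le\Psi_d(m)^{1/2}$. ∎

## 14 Proof of Theorem 6

Under $H_0$, each overlap $O$ is hypergeometric with mean $\mu$. By Theorems 2.1 and 2.10 of Janson et al. (2000),
$$P(|O-\mu|\ge x)\le2\exp\{-x^2/(2\mu+2x/3)\}\le2\exp\{-\tfrac38\min(x^2/\mu,\,x)\}.$$
Each of the $O(n^2)$ tables therefore exceeds the critical value with probability at most $2n^{-3}$.

Under $H_A$, Lemma 4 provides tails with $N^*\psi/\log n\to\infty$. Choose a panel with $N^*/2\le N\le N^*$. If $m_V=n$, then (10) shows that $N^*\psi$ is nonincreasing in $p$ for $p\ge m_U/n$. In that case one can take $p\le m_U/n$ and $N=n$.

Since $\psi\le\Delta\le p\wedge q$, both $Np$ and $Nq$ diverge. By (10), relative changes of $o(1)$ in $p$ and $q$ change $\Delta$ by a factor $1+o(1)$. After rounding down, it may be assumed that $k=Np$ and $l=Nq$ are integers. They do not exceed the lengths of the lists.

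Put $\lambda=N\psi$. Then $\lambda/\log n\to\infty$, and
$$\lambda\vee\mu\le k\wedge l,\qquad N\Delta\ge\lambda\vee(\lambda\mu)^{1/2}. \tag{13}$$
Let $p_\pm=p(1\pm\lambda^{1/4}k^{-1/2})$ and $q_\pm=q(1\pm\lambda^{1/4}l^{-1/2})$. Let $O_\pm$ count the pairs of the panel lying in $\mathcal A_{p_\pm}\times\mathcal B_{q_\pm}$. Chebyshev's inequality for the marginal counts shows that $O_-\le O\le O_+$ with probability tending to one.

The counts $O_\pm$ are binomial, with variances at most $C(\mu+N\Delta)$. Their means are within $C\lambda^{1/4}\mu^{1/2}$ of $\mu+\varepsilon N\Delta\{1+o(1)\}$, where the sign $\varepsilon=\pm1$ depends only on the choice of tails. By (13), both this error and the standard deviations are $o(N\Delta)$. Hence $|O-\mu|=N\Delta\{1+o_P(1)\}$, and $\widehat{\mathcal T}_n\ge\lambda\{1+o_P(1)\}$. ∎

## References

Ahlswede, R. & Csiszár, I. (1986), 'Hypothesis testing with communication constraints', *IEEE Trans. Inf. Theory* **32**.

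Andoni, A., Malkin, T. & Nosatzki, N. S. (2019), 'Two party distribution testing: communication and security', arXiv:1811.04065.

Auddy, A., Cai, T. T. & Chakraborty, A. (2026), 'Interaction and minimax rates in differentially private vertical federated linear regression', arXiv:2612.06230.

Bafna, M., Ghazi, B., Golowich, N. & Sudan, M. (2019), 'Communication-rounds tradeoffs for common randomness and secret key generation', *Proc. SODA*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. & Sivakumar, D. (2004), 'An information statistics approach to data stream and communication complexity', *J. Comput. Syst. Sci.* **68**.

Braverman, M. & Rao, A. (2014), 'Information equals amortized communication', *IEEE Trans. Inf. Theory* **60**.

Broder, A. (1997), 'On the resemblance and containment of documents', *Proc. Compression and Complexity of Sequences*.

Chakrabarti, A. & Regev, O. (2012), 'An optimal lower bound on the communication complexity of gap-Hamming-distance', *SIAM J. Comput.* **41**.

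Chen, J., Watanabe, S. & Yu, L. (2026), 'A sharp Fisher-information inequality for Boolean pairs: proof of the Amari–Kobayashi conjecture', arXiv:2610.39355.

Donoho, D. & Jin, J. (2004), 'Higher criticism for detecting sparse heterogeneous mixtures', *Ann. Statist.* **32**.

Hadar, U., Liu, J., Polyanskiy, Y. & Shayevitz, O. (2019), 'Communication complexity of estimating correlations', arXiv:1901.09100.

Hadar, U. & Shayevitz, O. (2019), 'Distributed estimation of Gaussian correlations', *IEEE Trans. Inf. Theory* **65**.

Ingster, Y. I. (1997), 'Some problems of hypothesis testing leading to infinitely divisible distributions', *Math. Methods Statist.* **6**.

Janson, S., Łuczak, T. & Ruciński, A. (2000), *Random Graphs*, Wiley.

Kaspi, A. (1985), 'Two-way source coding with a fidelity criterion', *IEEE Trans. Inf. Theory* **31**.

Liu, J. (2023), 'A few interactions improve distributed nonparametric estimation, optimally', arXiv:2107.00211.

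Pagh, R., Stöckel, M. & Woodruff, D. P. (2014), 'Is min-wise hashing optimal for summarizing set intersection?', *Proc. PODS*.

Pensia, A., Jog, V. & Loh, P.-L. (2022), 'Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities', arXiv:2206.02765.

Razborov, A. A. (1992), 'On the distributional complexity of disjointness', *Theoret. Comput. Sci.* **106**.

Tan, J. Y. & Han, G. (2026), 'Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model', arXiv:2606.07124.

Xiang, Y. & Kim, Y.-H. (2013), 'Interactive hypothesis testing against independence', *Proc. ISIT*.

Zhao, S. D., Cai, T. T. & Li, H. (2014), 'Optimal detection of weak positive dependence between two mixture distributions', arXiv:1412.2149.
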